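# Linear families of modulus-constrained quadratic problems with exact semidefinite relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

From interpolation by non-negative polynomials, Hachez and Nesterov obtained a $(2k-1)$-dimensional space of Hermitian forms on $\mathbb C^k$ whose minimization subject to $|\sigma_i|^2=b_i$ has an exact semidefinite relaxation for every positive $b$. We show that the largest linear space with this property has dimension $4k-3$ for odd $k$ and $4k-4$ for even $k$. If optimal solutions of rank $\rho$ are accepted and $k\ge\rho^3$, the largest dimension is $(\rho^2+O(\rho\log(\rho+1)))k$. Above a constant multiple of $k$, the associated convex hulls have no semidefinite representation of size independent of $b$. For polynomial-time computable spaces of dimension at least $k^{1+\epsilon}$, the problem with $b$ as part of the input is NP-hard.

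**Keywords:** semidefinite relaxation, modulus constraints, interpolation constraints, graph minors.

## 1 Introduction

Prescribing the values of a non-negative polynomial amounts to prescribing the moduli of the values of a spectral factor. Hachez and Nesterov [12] used this fact to find a class of problems

$$\min\{\sigma^*A\sigma:\ |\sigma_i|^2=b_i,\ i=1,\dots,k\}\tag{1}$$

whose semidefinite relaxation is exact for all positive data $b$. For $k$ fixed points on the unit circle and degree $k-1$, their objective matrices span a space of dimension $2k-1$, on all of which the relaxation is exact. They also proved that (1) is NP-hard on the space of all Hermitian matrices, which has dimension $k^2$. This leaves much room for structures richer than the Toeplitz one.

Other sufficient conditions for exactness are known, see e.g. [3, 5], and the set of exact objectives is studied in [6]. The negative results closest to ours concern sparsity patterns. E.-Nagy, Laurent and Varvitsiotis [8] proved that the rank needed to optimize over real correlation matrices, with objectives supported on a graph, is minor monotone. They found forbidden minors for every rank and the complete list for rank two. Faenza, Muñoz and Pokutta [9] derived hardness of quadratic problems from large treewidth. These results allow each coefficient on the graph to be chosen freely. They do not apply to dense spaces such as that of [12], whose entries are tied by linear relations.

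In this article, we bound the dimension of an arbitrary linear space of objectives. As in [12], the vector $b$ ranges over all positive vectors, and our proofs depend on this freedom. The largest dimension compatible with exactness is $4k-3$ or $4k-4$, according to the parity of $k$ (Theorem 4.1). The construction of [12] is therefore within a factor of two of the best possible one. Accepting rank $\rho$ raises the limit to about $\rho^2k$ (Theorem 4.3). Other semidefinite representations, of any size independent of $b$, gain at most a constant factor (Theorem 5.3). Finally, every polynomial-time computable sequence of spaces of dimension $k^{1+\epsilon}$ gives an NP-hard problem (Theorem 5.4).

Section 2 describes the problem and the examples. Section 3 shows that widely spread data $b$ turn any space of objectives into a sparse one of the same dimension. The standard relaxation is treated in Section 4 and other methods in Section 5. The hardness proof is given in the Appendix.

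**Notation.** The real vector space of Hermitian matrices of order $k$ is denoted by $\mathcal H^k$, with $\langle A,X\rangle=\operatorname{Trace}AX$. We identify $A$ with the form $A(\sigma)=\sigma^*A\sigma$. The cone of real positive semidefinite matrices of order $N$ is $\mathcal S^N_+$, and $\jmath^2=-1$. The feasible set of (1) is $\Omega(b)$. The graph $K^*_{s,t}$ has $s$ *hubs*, adjacent to all other vertices, and $t$ further pairwise non-adjacent vertices.

## 2 The optimization problem

### 2.1 Families of objective functions

For $\rho\ge1$, let

$$v_\rho(A,b)=\min\{\langle A,X\rangle:\ X\in\mathcal H^k,\ X\succeq0,\ \operatorname{diag}X=b,\ \operatorname{rank}X\le\rho\}.$$

Thus $v_1$ is the value of (1), and $v_k$ is the value of its semidefinite relaxation.

A *family* is a real linear subspace $L\subseteq\mathcal H^k$ that contains the real diagonal matrices. The last requirement costs nothing, since diagonal objectives are constant on the feasible set. A family is *$\rho$-exact* if $v_\rho(A,b)=v_k(A,b)$ for all $A\in L$ and all positive $b$. It is *exact* if it is $1$-exact. We write $d_\rho(k)$ for the largest dimension of a $\rho$-exact family.

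**Example 2.1 (Interpolation, [12]).** Let $V$ be the square Vandermonde matrix of $k$ distinct points on the unit circle. The matrices $V^{-1}TV^{-*}$, with $T$ Hermitian Toeplitz, form a family of dimension $2k-1$. Its positive definite members have an exact relaxation by [12, Theorem 4.4]. Adding a multiple of the identity shows that the whole family is exact.

**Example 2.2 (Blocks sharing one variable).** Let $t=\rho^2+2\rho$. Split $\{2,\dots,k\}$ into groups of size $t-1$ and one remaining group of size $q$, where $0\le q<t-1$. Add the index $1$ to every group. Let $L$ consist of all sums of Hermitian matrices supported on the resulting blocks.

An extreme point of $\{X\in\mathcal H^m:X\succeq0,\ \operatorname{diag}X=b\}$ has rank at most $\sqrt m$ [14]; this is the complex form of the Barvinok–Pataki bound [1, 18]. Since $t<(\rho+1)^2$, the relaxation on each block is solved by the Gram matrix of vectors in $\mathbb C^\rho$. Unitary transformations make these vectors agree at the index $1$. Their joint Gram matrix is then optimal on all blocks at once. Hence $L$ is $\rho$-exact, and counting its dimension gives

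$$d_\rho(k)\ge k+t(k-1)-q(t-1-q).\tag{2}$$

**Remark.** No linear bound holds for convex cones of objectives. If $A$ is real with non-positive off-diagonal entries, then $X_{ij}=\sqrt{b_ib_j}$ is an optimal solution of rank one.

### 2.2 General semidefinite formulations

Solving (1) for $A\in L$ means minimizing a linear function over

$$\mathcal K(L,b)=\operatorname{conv}\{\pi_L(\sigma\sigma^*):\sigma\in\Omega(b)\},$$

where $\pi_L$ is the orthogonal projection on $L$. We call $L$ *$N$-representable* if, for every positive $b$, this set is an affine image of an affine section of $\mathcal S_+^N$. The section and the map may depend on $b$ in any way. Every exact family is $2k$-representable.

A function $f(x,y)$ on a product of two sets is *$N$-factorizable* if $f(x,y)=\langle F(x),G(y)\rangle$ for some maps $F,G$ with values in $\mathcal S^N_+$. A family is *$N$-factorizable* if, for every positive $b$, the function

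$$(\sigma,A)\mapsto A(\sigma)-v_1(A,b)$$

on $\Omega(b)\times L$ is $N$-factorizable.

Every $N$-representable family is $N$-factorizable [11]. Indeed, after passing to a face of $\mathcal S_+^N$, the section is strictly feasible. One then takes for $F(\sigma)$ a preimage of $\pi_L(\sigma\sigma^*)$, and for $G(A)$ an optimal dual slack matrix.

We shall need to take limits of factorizations. The rescaling idea below is from [4], and the statement for finite matrices is in [10].

**Proposition 2.3.** *Let $f_n$ be $N$-factorizable functions converging pointwise to $f$. If $\sup_{n,x}f_n(x,y)<\infty$ for every $y$, then $f$ is $N$-factorizable.*

*Proof.* Fix $n$ and a factorization $F,G$ of $f_n$. Compressing both factors to the span of the ranges of one of them preserves their scalar products. Repeating this, we may assume that both spans are the whole space.

Some finite sum of matrices $G(y)$ is now positive definite, so $F$ is bounded. Let $F_0\succ0$ maximize the determinant on the closed convex hull of the matrices $F(x)$. By opposite congruences on the two factors, we may assume that $F_0=I$. Optimality gives $\operatorname{Trace}F(x)\le N$, and

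$$\operatorname{Trace}G(y)=\langle F_0,G(y)\rangle\le\sup_xf_n(x,y).$$

Pad the factors with zeros to order $N$. They are now pointwise bounded, uniformly in $n$. By Tychonoff's theorem they have a cluster point, which factorizes $f$. □

## 3 Reduction to sparse families

### 3.1 Patterns

A *pattern* is a family of the form

$$P=\{A\in\mathcal H^k: A_{ij}\in P_{ij}\text{ for all }i\ne j\},$$

where each $P_{ij}=\overline{P_{ji}}$ is a real subspace of $\mathbb C$. Its graph has an edge $ij$ whenever $P_{ij}\neq0$. The edge is *thin* if $P_{ij}$ is a line, *real* if this line is $\mathbb R$, and *thick* if $P_{ij}=\mathbb C$. A pattern is real or thick if all its edges are. The *weight* $w(P)=\dim P-k$ counts thin edges once and thick edges twice.

Passing to leading entries is a classical device for spaces of matrices, see [17]. In our setting it can be carried out by changing $b$.

**Proposition 3.1.** *Let $D_\tau=\operatorname{diag}(\tau^{m_1},\dots,\tau^{m_k})$, where $m_i=2ki^2+i$. For every family $L$ there is a pattern $P$ of the same dimension such that each $A\in P$ is the limit, as $\tau\downarrow0$, of matrices $A_\tau\in D_\tau LD_\tau$.*

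*Proof.* For $i<j$, the sum $m_i+m_j$ determines $i+j$ and $i^2+j^2$, and hence the pair. Order the pairs by increasing sum. Let $P_{ij}$ be the set of $(i,j)$ entries of those matrices in $L$ that vanish on the diagonal and at all earlier pairs. These spaces are the successive quotients of a filtration of the zero-diagonal part of $L$. Their dimensions therefore add up to $\dim L-k$.

Given $A\in P$, choose for each pair such a matrix $B^{ij}\in L$ with $(i,j)$ entry $A_{ij}$. Put

$$A_\tau=\operatorname{diag}(A_{11},\dots,A_{kk})+\sum_{i<j}\tau^{-m_i-m_j}D_\tau B^{ij}D_\tau.\tag{3}$$

This is a polynomial in $\tau$, of degree at most $6k^3$, with constant term $A$. □

We call $P$ the *initial pattern* of $L$.

### 3.2 Minors

A *minor* of a pattern is obtained by a sequence of the following operations.

1. *Deletion:* remove a vertex, or replace some $P_{ij}$ by a subspace.
2. *Switching:* replace $P$ by $D^*PD$, where $D$ is a nonsingular complex diagonal matrix.
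3. *Contraction* of an edge $uv$: choose $0\ne\lambda\in P_{vu}$ and substitute $\sigma_v=\lambda\sigma_u$ in all forms. The vertex $v$ disappears, and $P_{ju}$ becomes $P_{ju}+\lambda P_{jv}$.

Every minor of the graph of $P$ is thus the graph of a minor of $P$.

**Proposition 3.2.** *If a family is $\rho$-exact, then so is every minor of its initial pattern. The same holds for $N$-factorizability.*

*Proof.* Diagonal congruence preserves both properties, because

$$v_\rho(D^*AD,b)=v_\rho(A,DD^*b).\tag{4}$$

They then pass to the initial pattern, by continuity of $v_\rho$ in $A$ and by Proposition 2.3. Deletion preserves them as well: objectives are extended by zeros, and any deleted variable is fixed arbitrarily.

Consider a contraction, written as $\sigma=T\sigma'$. Extend given data $b'$ to $b$ by $b_v=|\lambda|^2b_u$. The form $S=|\sigma_v-\lambda\sigma_u|^2$ belongs to the pattern. The feasible matrices $X$ with $\langle S,X\rangle=0$ are precisely the matrices $TX'T^*$ with $X'$ feasible for $b'$, and the ranks agree. By compactness,

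$$\lim_{\mu\to\infty}v_\rho(A+\mu S,b)=v_\rho(T^*AT,b')$$

for every $\rho$. This proves the first claim. For the second, note that $(A+\mu S)(T\sigma')=(T^*AT)(\sigma')$ and apply Proposition 2.3. □

As in the theory of gain graphs, a triangle $ijl$ of thin edges is *balanced* if $P_{ij}P_{jl}P_{li}=\mathbb R$. The next three facts follow from the definitions.

- Contracting an edge of a thin triangle merges the other two edges. The result is thin if the triangle is balanced, and thick otherwise.
- Switching preserves balance and can make any thin spanning tree real. If two edges of a balanced triangle are real, so is the third.
- A thick edge can be contracted so that all common neighbours of its ends receive thick edges. Each neighbour excludes at most one real line of multipliers, so some $\lambda=1+n\jmath$ with $n\in\{0,\dots,k\}$ will do. We call such a contraction *generic*.

**Proposition 3.3.** *Let $P$ have graph $K^*_{s,t}$.*

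*(a) If there are $r$ disjoint thick edges between hubs, then $P$ has a thick $K^*_{r,t}$ as a minor.*

*(b) If $s\ge3r$ and $t'=\max\{t-r,0\}$, then $P$ has a thick $K^*_{r,t'}$ or a real $K^*_{s-3r,t'}$ as a minor.*

*Proof.* For (a), contract the $r$ edges generically and delete the other hubs.

For (b), first make all edges thin. Every triangle contains at least two hubs. Suppose there are $r$ vertex-disjoint unbalanced triangles. In each of them, keep two hubs and contract the third vertex into one of these. Then (a) applies.

Otherwise, delete the vertices of a maximal collection of disjoint unbalanced triangles. This removes fewer than $3r$ hubs and fewer than $r$ other vertices. All remaining triangles are balanced. A switching that makes the edges at one hub real therefore makes all edges real. □

### 3.3 Three obstructions

The *$r$-sun* consists of $K_r$ and, for each pair of its vertices, a new vertex adjacent to that pair. Real suns are among the obstructions used in [8]. The *diamond* with spine $12$ and tips $3,4$ is the union of the three paths $12$, $132$ and $142$.

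**Proposition 3.4.**

*(a) A thick $K^*_{r,r(r-1)}$ is not $\rho$-exact if $\rho<r$.*

*(b) A real $r$-sun is not $\rho$-exact if $2\rho<r$.*

*(c) A diamond is not exact if two of its three paths contain a thick edge.*

*Proof.* In each case we use an objective

$$S(\sigma)=\sum_{j>r}|\sigma_j-\ell_j\sigma'|^2,\qquad \sigma'=(\sigma_1,\dots,\sigma_r)^T,$$

with non-zero row vectors $\ell_j$. The data are $b_i=1$ for $i\le r$ and $b_j=\ell_j\ell_j^*$ for $j>r$. Let $T$ consist of $I_r$ followed by the rows $\ell_j$. The matrix $TT^*$ is feasible and has value zero. Hence the optimal solutions of the relaxation are the matrices $TYT^*$ with

$$Y\succeq0,\qquad Y_{ii}=1,\qquad \ell_j(Y-I)\ell_j^*=0.\tag{5}$$

For (a), use the linear forms $\sigma_i+\sigma_l$ and $\sigma_i+\jmath\sigma_l$ for all $i<l\le r$. Then (5) forces $Y=I_r$.

For (b), use only the forms $\sigma_i+\sigma_l$. Then $Y+\overline Y=2I_r$, so $\operatorname{rank}Y\ge r/2$.

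For (c), let $r=2$, $\ell_3=(a_1,a_2)$ and $\ell_4=(c_1,c_2)$, with non-zero $a_i\in P_{3i}$ and $c_i\in P_{4i}$. Put $\alpha=\bar a_1a_2$ and $\beta=\bar c_1c_2$, and take $0\ne\gamma\in P_{12}$. By hypothesis, two of $\alpha,\beta,\gamma$ can be given arbitrary arguments. We choose the three numbers pairwise linearly independent over $\mathbb R$.

After multiplying $a_1$ and $c_1$ by non-zero real numbers, we have $\alpha+\beta=\gamma$. Since $S_{12}=\alpha+\beta$, the form $S$ belongs to the pattern. Conditions (5) give $\operatorname{Re}(\bar\alpha Y_{12})=\operatorname{Re}(\bar\beta Y_{12})=0$. Therefore $Y=I_2$. □

## 4 Exactness of the relaxation

### 4.1 Rank one

**Theorem 4.1.** *The largest dimension of a family in $\mathcal H^k$ whose relaxation is exact for all positive $b$ is*

$$d_1(k)=\begin{cases}4k-3,&k\text{ odd},\\4k-4,&k\text{ even}.\end{cases}$$

The lower bound is (2) with $t=3$. By Propositions 3.1 and 3.2, the upper bound follows from the next result.

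**Proposition 4.2.** *An exact pattern on $k$ vertices has weight at most $3(k-1)$. If equality holds, then $k$ is odd and every edge lies in a thick triangle.*

*Proof.* A pattern is its own initial pattern, so all minors of an exact pattern are exact. We use induction on $k$, the cases $k\le3$ being immediate. If the graph is disconnected or has a cut vertex, the claim follows from the claim for the parts. Assume therefore that the graph is $2$-connected, that $k\ge4$, and that the weight is at least $3(k-1)$. We derive a contradiction.

We shall twice use the following observation. Let $Q$ be a proper subset of at least two vertices. A component of its complement has at least two neighbours in $Q$. Contracting that component gives a vertex $z$ adjacent to two vertices of $Q$, and leaves the edges inside $Q$ unchanged.

If $Q$ were a thick triangle, this would produce a diamond forbidden by Proposition 3.4(c). Hence there is no thick triangle.

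*Case 1: some edge $uv$ is thick.* Contracting it generically reduces the weight by

$$2+\sum_x(\dim P_{xu}+\dim P_{xv}-2),\tag{6}$$

where $x$ runs over the common neighbours of $u$ and $v$. If one of these has a thick edge to $u$ or $v$, it is the only common neighbour, by Proposition 3.4(c). It cannot have thick edges to both. Thus (6) is at most $3$.

By induction, (6) must equal $3$, and the contracted pattern attains equality. So there is a unique common neighbour $x$, say with $xu$ thick and $xv$ thin. In the contracted pattern, the edge from $x$ to the merged vertex lies in a thick triangle. Let $y$ be its third vertex.

The edge $xy$ is thick. Since $y$ is not a common neighbour of $u$ and $v$, one of $yu$ and $yv$ is thick. In the first case, $uxy$ is a thick triangle. In the second, the diamond with spine $xv$ and tips $u,y$ contradicts Proposition 3.4(c).

*Case 2: all edges are thin.* After one contraction, all thick edges meet the merged vertex. There is then no thick triangle, so by induction the weight is at most $3(k-2)-1$. The contraction has therefore reduced the weight by at least $4$. The loss equals one plus the number of balanced triangles on the contracted edge. Hence every edge lies in at least three balanced triangles.

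Given a balanced triangle, call an outside vertex an *apex* of a side if it forms a balanced triangle with that side. Every side has at least two apexes. Three distinct apexes, one for each side, would give a real $3$-sun after deletion and switching. This is excluded by Proposition 3.4(b). By Hall's theorem, the three sides of every balanced triangle have the same two apexes.

Take a balanced triangle $abc$ with apexes $x,y$. In the triangle $abx$, the side $ab$ has apexes $c,y$. These are also the apexes of $ax$, so $axy$ is balanced. Thus $Q=\{a,b,c,x,y\}$ is a clique in which all triangles through $a$ are balanced. After switching, it is a real $K_5$.

Since $3(k-1)\le\binom k2$, we have $k\ge6$. The observation above provides a vertex $z$ adjacent to two vertices of $Q$, say $a$ and $b$. Keep only these two edges at $z$, and make them thin.

If $abz$ is balanced, then $abc$ and the vertices $z,x,y$ give a real $3$-sun. Otherwise, contract $z$ into $a$, which makes $ab$ thick, and then contract $ab$ generically. The merged vertex $m$ has thick edges to $c,x,y$. The diamond with spine $mc$ and tips $x,y$ contradicts Proposition 3.4(c). □

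### 4.2 Higher rank

Example 2.2 is also asymptotically optimal for large $\rho$. The proof uses two results on graph minors.

**(G1)** [13] If $t/\log_2t\ge1000s$, every graph of average degree at least $t+8s\log_2s$ has a $K^*_{s,t}$ minor.

**(G2)** Let $G$ be a $z$-connected graph with a $K^*_{2z,t+2z}$ minor, and let $Z$ be a set of $z$ vertices. Then $G$ has a $K^*_{z,t}$ minor in which the branch set of each hub contains one vertex of $Z$.

Statement (G2) is a special case of [7, Lemma 12]. The other outcome of that lemma is a separation of order less than $z$, which the connectivity excludes.

**Theorem 4.3.** *There is an absolute constant $C$ such that, for all $k,\rho\ge1$,*

$$d_\rho(k)\le\big(\rho^2+C\rho\log(\rho+1)\big)k.$$

*For $k\ge\rho^3$, we have $d_\rho(k)=(\rho^2+O(\rho\log(\rho+1)))k$.*

*Proof.* The second statement follows from the first and (2). Since $d_\rho(k)$ is nondecreasing in $\rho$, it suffices to prove the first for large $\rho$. Put $r=\rho+1$ and $\delta=r^2+50r\log_2r$. By Propositions 3.1 and 3.2, it is enough to show that a pattern of weight greater than $\delta k$ is not $\rho$-exact.

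We first apply Mader's argument [16] to the weight. Write $w(U)$ for the weight induced on a vertex set $U$. Choose a smallest $U$, of size $n$, such that

$$n\ge\delta/2,\qquad w(U)>\delta(n-2r).\tag{7}$$

The whole vertex set satisfies these conditions. If $n<\delta/2+1$, then $w(U)\le n(n-1)<n\delta/2\le\delta(n-2r)$, which is impossible. Hence $n-1\ge\delta/2$. By minimality, the edges at each vertex of $U$ have total weight greater than $\delta$ within $U$. Each vertex thus has more than $\delta/2$ neighbours in $U$.

Suppose that $U$ is the union of proper subsets $U_1,U_2$, with $|U_1\cap U_2|\le2r$ and no edge between $U_1\setminus U_2$ and $U_2\setminus U_1$. Both subsets have more than $\delta/2$ vertices, so

$$w(U)\le w(U_1)+w(U_2)\le\delta(|U_1|+|U_2|-4r)\le\delta(n-2r).$$

This contradicts (7). The graph on $U$ is therefore $2r$-connected. Moreover, (7) gives $w(U)>(\delta-4r)n$. We now restrict the pattern to $U$.

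Suppose that there are $r$ disjoint thick edges. The average degree is at least $w(U)/n>\delta-4r$. For large $r$, (G1) gives a $K^*_{4r,r^2+4r}$ minor. Apply (G2) to the $2r$ ends of the thick edges. We obtain a minor with graph $K^*_{2r,r^2}$ whose hubs are matched by thick edges. Propositions 3.3(a) and 3.4(a) show that it is not $\rho$-exact.

Otherwise, fewer than $2r$ vertices meet all thick edges. Deleting them removes weight at most $4rn$. All remaining edges are thin, so the remaining graph has average degree greater than $2(\delta-8r)$. For large $r$, (G1) gives a $K^*_{5r,2r^2+r}$ minor. Proposition 3.3(b) then yields a thick $K^*_{r,2r^2}$ or a real $K^*_{2r,2r^2}$. The latter contains a real $2r$-sun. By Proposition 3.4, neither is $\rho$-exact. □

**Remark.** Apply the theorem to the least $\rho$ for which a given family of dimension $d$ is $\rho$-exact. It follows that, for some objective in the family and some $b$, all optimal solutions have rank at least $\sqrt{d/k}-C\log(1+d/k)$. For $d=k^2$, the leading term is the Barvinok–Pataki value $\sqrt k$.

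## 5 Other solution methods

### 5.1 Preliminary results

We need a clique minor that can be found in polynomial time. The following crude bound suffices. Its first step is due to Mader [15].

**Proposition 5.1.** *A graph with $n\ge1$ vertices and at least $3p^2n$ edges has a $K_p$ minor, which can be found in polynomial time.*

*Proof.* Put $h=3p^2$. Delete vertices, delete edges and contract edges as long as the graph stays non-empty and has at least $h$ edges per vertex. The final graph has exactly $h$ edges per vertex and no isolated vertex. Each of its edges lies in at least $h$ triangles, since it could otherwise be contracted. The neighbours of a vertex of minimum degree thus induce a graph $H$ with at most $2h$ vertices and minimum degree at least $h$.

Call two vertices of $H$ *close* if they have at least $p^2$ common neighbours in $H$. By inclusion–exclusion, any three vertices contain a close pair. There are consequently $p$ pairwise close vertices. Indeed, if some vertex fails to be close to $p$ others, those others are pairwise close. If no vertex does, a greedy choice succeeds, because $H$ has more than $p^2$ vertices.

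Since $p+\binom p2\le p^2$, we can greedily join each pair of the chosen vertices through a new common neighbour. □

**Proposition 5.2.** *If $\dim L\ge100s^2k$, then the initial pattern of $L$ has a real $K_s$ as a minor.*

*Proof.* Its graph has at least $48s^2k$ edges, and hence a $K_{4s}$ minor. Apply Proposition 3.3(b) with $4s$ hubs, $t=0$ and $r=s$. A thick $K_s$ contains a real one. □

### 5.2 Semidefinite formulations

A *spectrahedral shadow* is a linear image of the solution set of a linear matrix inequality. Bodirsky, Kummer and Thom [2] proved that the cone of copositive matrices of order five is not a spectrahedral shadow. We use this to rule out all semidefinite representations at once.

**Theorem 5.3.** *Let $L\subseteq\mathcal H^k$ be a family of dimension at least $28900\,k$. There is no $N$ such that $\mathcal K(L,b)$ is an affine image of an affine section of $\mathcal S_+^N$ for every positive $b$.*

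*Proof.* Suppose that $L$ is $N$-representable. By Propositions 5.2 and 3.2, the family of all real symmetric matrices of order $17$ is $N$-factorizable.

Name its variables $\sigma_0,\dots,\sigma_5$, $\alpha_1,\dots,\alpha_5$, $\beta_1,\dots,\beta_5$ and $\gamma$. For $0<\theta<1/2$, let $b_\theta$ prescribe the moduli

$$|\sigma_i|=1,\qquad|\alpha_i|=|\beta_i|=\sin(\theta/2),\qquad|\gamma|=2\sin2\theta.$$

Consider the form with real coefficients

$$S=\sum_{i=1}^5|\sigma_i-\sigma_{i-1}-\alpha_i-\beta_i|^2+|\sigma_5-\sigma_0-\gamma|^2.$$

Let $\varphi_i\in(-\pi,\pi]$ be the argument of $\sigma_i/\sigma_{i-1}$. The numbers $\sigma_i$ extend to a zero of $S$ in $\Omega(b_\theta)$ exactly when $|\varphi_i|\le\theta$ for all $i$ and $|\sum_i\varphi_i|=4\theta$. Equivalently,

$$\varphi=\pm\theta y,\qquad y_i=1-x_i,\qquad x\in\Delta=\Big\{x\in\mathbb R^5_+:\sum_ix_i=1\Big\}.$$

For each $x\in\Delta$, fix a corresponding zero $\omega_\theta(x)$ of $S$.

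On $\Delta$ we have $y=(J-I)x$, where $J$ is the all-ones matrix. For a real symmetric matrix $Q$ of order five, put $R=(J-I)^{-1}Q(J-I)^{-1}$ and

$$A_{\theta,Q}=\theta^{-2}\sum_{i,j=1}^5R_{ij}\,\overline{(\sigma_i-\sigma_{i-1})}\,(\sigma_j-\sigma_{j-1}).$$

This form also has real coefficients. At the zeros of $S$ we have $\sigma_i-\sigma_{i-1}=\sigma_0(\pm\jmath\theta y_i+O(\theta^2))$, with a sign independent of $i$. For fixed $Q$, the value of $A_{\theta,Q}$ at these zeros is therefore $x^TQx+O(\theta)$, uniformly in $x$.

For all $\mu$ and $\theta$, the function

$$(x,Q)\mapsto A_{\theta,Q}(\omega_\theta(x))-v_1(A_{\theta,Q}+\mu S,b_\theta)$$

is $N$-factorizable. Apply Proposition 2.3, first as $\mu\to\infty$ and then as $\theta\to0$. We obtain maps $F,G$ with values in $\mathcal S^N_+$ such that

$$x^TQx-\min_{u\in\Delta}u^TQu=\langle F(x),G(Q)\rangle.$$

Consequently, $Q$ is copositive if and only if there are $t\ge0$ and $Y\in\mathcal S^N_+$ with

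$$x^TQx=t+\langle F(x),Y\rangle\qquad\text{for all }x\in\Delta.$$

These equations define a linear subspace in the variables $(Q,t,Y)$. The copositive cone would thus be a spectrahedral shadow, contrary to [2]. □

### 5.3 Complexity

The last result extends [12, Proposition A.1] from the full space to every efficiently given space of dimension $k^{1+\epsilon}$, with $b$ included in the input. A complex number is called rational if its real and imaginary parts are. Numbers are encoded in binary.

**Theorem 5.4.** *Fix $\epsilon>0$. Let $L_k\subseteq\mathcal H^k$ be families with $\dim L_k\ge k^{1+\epsilon}$ for all large $k$. Assume that a rational basis of $L_k$ can be computed in time polynomial in $k$. Then it is NP-hard, given $k$, a rational $A\in L_k$ and a rational positive $b$, to compute the value of (1) within absolute error $1/2$.*

The proof is given in the Appendix.

## 6 Conclusion

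Among linear families whose relaxation is exact for all positive data, the interpolation family of [12] has more than half the largest possible dimension. The maximum is attained by blocks of at most three variables that share one variable. Larger blocks are asymptotically optimal for higher rank. Semidefinite representations of any size independent of $b$ are also confined to dimension $O(k)$, although we have not tried to optimize the constant in Theorem 5.3.

Our reductions use data $b$ whose entries differ greatly in size. They do not determine the largest exact family for one fixed $b$. The corresponding question for the matrix interpolation constraints of [12, Section 5] is also left open.

## A Appendix

Forcing a continuous variable into two positions by a quadratic penalty is the idea that [12] attributes to Nemirovskii. We combine it with an effective form of Proposition 3.2.

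*Proof of Theorem 5.4.* We use the following estimate. Let $S\succeq0$ have a non-empty zero set $\Omega_0$ in $\Omega(b)$. Suppose that every $\sigma\in\Omega(b)$ lies within distance $c\sqrt{S(\sigma)}$ of $\Omega_0$, and that $A$ has Lipschitz constant $c'$ on $\Omega(b)$. Since $\mu u^2-cc'u\ge-(cc')^2/(4\mu)$ for all real $u$,

$$0\le\min_{\Omega_0}A-v_1(A+\mu S,b)\le\frac{(cc')^2}{4\mu}.\tag{8}$$

If $c$ and $c'$ are bounded by integers of polynomial length, an integer $\mu$ of polynomial length makes this error at most $1/20$.

*A real instance.* Let $\Gamma$ be a graph with vertices $1,\dots,q$ and edge set $E$. Take variables $\sigma_0,\dots,\sigma_q$ of squared modulus $1$ and $\eta_1,\dots,\eta_q$ of squared modulus $2$. Put

$$A=\sum_{ij\in E}\operatorname{Re}\bar\sigma_i\sigma_j,\qquad S=\sum_{j=1}^q|\sigma_0+\sigma_j-\eta_j|^2.$$

Normalize $\sigma_0=1$. The zeros of $S$ are given by $\sigma_j=\pm\jmath$ and $\eta_j=1+\sigma_j$. The minimum of $A$ on them is $|E|-2\operatorname{maxcut}(\Gamma)$. Moreover,

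$$e_j:=|1+\sigma_j-\eta_j|\ge\big||1+\sigma_j|-\sqrt2\big|\ge\tfrac12|\operatorname{Re}\sigma_j|.$$

Hence $\sigma_j$ is within $3e_j$ of one of $\pm\jmath$, and $\eta_j$ is within $4e_j$ of the corresponding $1\pm\jmath$. So (8) applies with $c=5$. We obtain a real instance of order $s=2q+1$ whose value is within $1/20$ of $|E|-2\operatorname{maxcut}(\Gamma)$.

*Computing the minor.* Choose $k$, polynomial in $q$, such that $\dim L_k\ge100s^2k$. Gaussian elimination computes the initial pattern. Proposition 5.2 reaches a real $K_s$ by deletions, at most one switching, and at most three rounds of contractions. The rounds contract, respectively,

1. spanning trees of the branch sets of $K_{4s}$;
2. one edge in each of $s$ disjoint unbalanced triangles;
3. $s$ disjoint thick edges.

Each round contracts a forest, which we process from the leaves to the roots. In the first two rounds, take the multipliers from rational bases of the edge spaces at the start of the round. In the third, take them of the form $1+n\jmath$ with $n\le k$. The entries of each substitution matrix $T$ are zeros or products of at most $k$ multipliers. As there are at most three rounds, all numbers have polynomial length.

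*Lifting the instance.* Deletions and switching are undone without changing the optimal value. To undo a round of contractions for an instance $(A',b')$, solve the linear system $T^*AT=A'$ for $A$ in the preceding pattern. Extend $b'$ along the forest by $b_v=|\lambda_{vu}|^2b_u$, where $u$ is the parent of $v$. Use the penalty

$$S=\sum_{uv\text{ in the forest}}|\sigma_v-\lambda_{vu}\sigma_u|^2,$$

which belongs to that pattern.

Given $\sigma\in\Omega(b)$, keep its values at the roots and propagate them by the multipliers. This gives a zero of $S$ in $\Omega(b)$. The error at $v$ is at most $\sqrt{S(\sigma)}$ plus $|\lambda_{vu}|$ times the error at $u$. Thus (8) holds with $c=k^2(1+\max|\lambda_{vu}|)^k$, and each round is undone with error at most $1/20$.

We now have an instance $(A,b)$ of polynomial length in the initial pattern. The coefficients of the polynomial (3) have polynomial length. We can therefore choose a rational $\tau>0$ of polynomial length such that $|v_1(A_\tau,b)-v_1(A,b)|\le1/20$. By (4), the instance

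$$\big(D_\tau^{-1}A_\tau D_\tau^{-1},\ D_\tau^2b\big)$$

has value $v_1(A_\tau,b)$. Its objective lies in $L_k$, and its length is polynomial because $m_i\le3k^3$.

The total error is at most $1/4$. An approximation of this last value within $1/2$ therefore determines $\operatorname{maxcut}(\Gamma)$, which is NP-hard to compute. □

## References

[1] A. Barvinok, *Problems of distance geometry and convex properties of quadratic maps*, Discrete Comput. Geom., 13 (1995), pp. 189–202.

[2] M. Bodirsky, M. Kummer, and A. Thom, *Spectrahedral shadows and completely positive maps on real closed fields*, J. Eur. Math. Soc.; arXiv:2206.06312.

[3] N. Boumal, *A Riemannian low-rank method for optimization over semidefinite matrices with block-diagonal constraints*, arXiv:1506.00575.

[4] J. Briët, D. Dadush, and S. Pokutta, *On the existence of 0/1 polytopes with high semidefinite extension complexity*, Math. Programming, 153 (2015), pp. 179–199.

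[5] V. Chandrasekaran, T. Duff, J. I. Rodriguez, and K. Shu, *Lagrangian dual sections: a topological perspective on hidden convexity*, arXiv:2510.06112.

[6] D. Cifuentes, C. Harris, and B. Sturmfels, *The geometry of SDP-exactness in quadratic optimization*, Math. Programming, 182 (2020), pp. 399–428.

[7] V. Dujmović, R. Hickingbotham, J. Hodor, G. Joret, H. La, P. Micek, P. Morin, C. Rambaud, and D. R. Wood, *The grid-minor theorem revisited*, in Proceedings SODA 2024. Numbering as in arXiv:2307.02816.

[8] M. E.-Nagy, M. Laurent, and A. Varvitsiotis, *Forbidden minor characterizations for low-rank optimal solutions to semidefinite programs over the elliptope*, J. Combin. Theory Ser. B, 108 (2014), pp. 40–80.

[9] Y. Faenza, G. Muñoz, and S. Pokutta, *New limits of treewidth-based tractability in optimization*, Math. Programming, 191 (2022), pp. 559–594.

[10] H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson, and R. R. Thomas, *Positive semidefinite rank*, Math. Programming, 153 (2015), pp. 133–177.

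[11] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res., 38 (2013), pp. 248–264.

[12] Y. Hachez and Y. Nesterov, *Optimization problems over non-negative polynomials with interpolation constraints*, CORE Discussion Paper 2003/34, Université catholique de Louvain, 2003.

[13] A. V. Kostochka and N. Prince, *On $K_{s,t}$-minors in graphs with given average degree, II*, Discrete Math., 312 (2012), pp. 3517–3522.

[14] C.-K. Li and B.-S. Tam, *A note on extreme correlation matrices*, SIAM J. Matrix Anal. Appl., 15 (1994), pp. 903–908.

[15] W. Mader, *Homomorphieeigenschaften und mittlere Kantendichte von Graphen*, Math. Ann., 174 (1967), pp. 265–268.

[16] W. Mader, *Existenz n-fach zusammenhängender Teilgraphen in Graphen genügend grosser Kantendichte*, Abh. Math. Sem. Univ. Hamburg, 37 (1972), pp. 86–97.

[17] R. Meshulam, *On the maximal rank in a subspace of matrices*, Quart. J. Math. Oxford, 36 (1985), pp. 225–229.

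[18] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res., 23 (1998), pp. 339–358.
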